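# A Tight Error Floor for Strongly Convex Personalized Federated Learning With Private Inner Updates

Claude

*Autonomous unpublished manuscript*

***Abstract*— Differentially private personalized federated learning, as proposed by Wei et al., adds noise to both the inner and the outer update of one-step meta-learning. Its convergence bound contains an error term that does not decrease with the number of clients. We determine how far this term can be reduced. Consider $U\ge2$ clients with $n$ records each, a model with $S$ parameters, smooth strongly convex losses with Lipschitz Hessians, and a small inner learning rate. Put $K=\min\{S,\log(1/\delta)\}$ and $\nu=SK/(n\epsilon)^2$, and assume $\epsilon\le1$ and $\max\{16,2\log(UnS)\}\le K\le n\epsilon$. Up to factors that depend on the condition number, the normalized minimax excess empirical meta-loss under $(\epsilon,\delta)$-privacy against the server is $\min\{1,\nu/U\}$. If the points at which the losses are evaluated, at most $e^S$ in number, must also be private, it becomes $\min\{1,\nu/U\}+\lambda^2\min\{1,\nu\}^2$. Here $\lambda$ depends only on the inner learning rate and the loss constants. Thus no budget allocation or bias correction removes the worst-case floor of a private inner update, whereas a hidden inner update has no floor. We prove the same floor for one public loss function when clients release Gaussian-perturbed sums without subsampling, with no limit on computation.**

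***Index Terms*— Federated learning, meta-learning, differential privacy, minimax lower bounds.**

## I. Introduction

Personalized federated learning (PFL) serves clients whose data differ too much for a single model. In its meta-learning form [2], [3], the clients train a common initial model, which each of them then adapts by one gradient step. Training therefore has two stages. An inner update computes the adapted model, and an outer update uses the gradient at that model.

Both stages read sensitive records. The work in [1] obtains differential privacy (DP) by perturbing both and dividing the privacy budget between them through Rényi DP (RDP) composition [4]. The convergence bounds of this algorithm, called RDP-PFL, contain a term that is linear in the norm of the inner noise. This term grows with the model size and does not decrease with the number of clients.

It is not clear that such a term is necessary. The inner noise is centered and independent across clients. The bias that it creates might be estimated and removed, as is done for sampling noise under additional smoothness in [7]. In private bilevel optimization, the work in [5] privatizes the inner solution, while the work in [6] obtains better upper bounds by keeping it hidden. To our knowledge, no published lower bound separates these two designs.

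In this paper, we find the minimax rates of both designs for PFL. Under Assumptions 1–3 below, our contributions are as follows.

- We prove a worst-case error floor for every algorithm that examines the losses through at most $e^S$ private probes. The floor holds even if the probes are answered exactly, the output is not private, and the number of clients is exponential in $S$ with $\delta$ correspondingly small.
- We match the floor up to a factor that depends only on the condition number. Until it saturates, it scales as the fourth power of the inner noise norm, whereas the bound in [1] has the first power. We also show that hiding the inner update removes the floor and is minimax optimal.
- We construct one public loss function on which all algorithms built from Gaussian-perturbed sums, with standard RDP accounting and no subsampling, have the same floor.

Section II defines the problem, and Section III gives the algorithm and its privacy guarantee. Section IV states the upper and lower bounds. Section V discusses related works, and Section VI concludes. The proofs are in the appendices, and Table I lists the notation.

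**TABLE I. Main Notation**

| Symbol | Meaning |
|---|---|
| $U,\ n,\ S$ | Numbers of clients, records per client and model parameters |
| $\eta,\ T$ | Inner learning rate and number of rounds |
| $l,\ L,\ \rho,\ B$ | Loss constants of Assumption 1 |
| $\kappa,\ C$ | $L/l$ and $4\kappa B$ |
| $K$ | $\min\{S,\log(1/\delta)\}$, equal to $S$ if $\delta=0$ |
| $\nu$ | $SK/(n\epsilon)^2$, the relative noise power of one client |
| $\lambda$ | $\rho\eta^2B$ |
| $c$ | A positive absolute constant that may change between statements |
| $\lesssim,\ \asymp$ | Comparison up to factors that depend only on $\kappa$ |

## II. Preliminaries

### A. The PFL Problem

Client $i$ holds a dataset $\mathcal D_i$ of $n$ records, and each record $z$ determines a loss $f(\cdot,z)$ on $\mathbb R^S$. The objective is that of [1] with equal weights:

$$F_i(w)=\frac1n\sum_{z\in\mathcal D_i}f(w,z),\qquad G_i(w)=F_i\big(w-\eta\nabla F_i(w)\big),\qquad G=\frac1U\sum_{i=1}^UG_i .$$

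*Assumption 1:* Each loss is twice differentiable, satisfies $lI\preceq\nabla^2f\preceq LI$, has a $\rho$-Lipschitz Hessian in operator norm, and has $\|\nabla f(0,z)\|\le B$. The constants are positive and $\kappa\ge3$. Except in Section IV-D, every such function is a possible record.

*Assumption 2:* $0<\eta\le\min\{1/(4L),\ l/(20\rho C)\}$.

*Assumption 3:* $U\ge2$, $\epsilon\le1$, and $\max\{16,\ 2\log(UnS)\}\le K\le n\epsilon$.

A strongly convex function cannot have a globally bounded gradient, so we impose the gradient bound of [1] at the origin only. The heterogeneity and variance conditions of [1] then hold on bounded sets. Assumption 3 mainly requires $\delta\le(UnS)^{-2}$ and $UnS\le e^{S/2}$.

Algorithms return a point $\hat w$ in $\mathcal W=\{w:\|w\|\le3B/l\}$. We write $w^\star$ for the minimizer of $G$ on $\mathcal W$, and $\mathcal E=\mathbb E[G(\hat w)-G(w^\star)]$ for the excess meta-loss.

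*Lemma 1:* Under Assumptions 1 and 2, $G$ is $(l/2)$-strongly convex and $2L$-smooth on $\mathcal W$, and $\nabla G(w^\star)=0$. Hence, for $w\in\mathcal W$,

$$\tfrac l4\|w-w^\star\|^2\le G(w)-G(w^\star)\le L\|w-w^\star\|^2. \tag{1}$$

*Proof:* The proof is in Appendix A. ∎

### B. Privacy Models

Two inputs are adjacent if one record of one client is replaced. A mechanism is $(\epsilon,\delta)$-DP if its output laws on adjacent inputs satisfy $P(E)\le e^\epsilon P'(E)+\delta$ for all events $E$.

*Definition 1:* A *federated algorithm* produces a finite sequence of public messages, beginning with the server's random coins. Each later message is computed by one client, selected by the earlier messages, from those messages, its own dataset and its own coins. The output is a function of the messages. The algorithm is *private* if the message sequence is $(\epsilon,\delta)$-DP.

Composition over both stages certifies more than this, because it also protects the adapted models that are never uploaded. The next definition isolates that additional property.

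*Definition 2:* A *probe* is either a point $\theta\in\mathbb R^S$ or a Boolean function of a record. Its answer lists, for every record of every client, the exact values of $f$, $\nabla f$ and $\nabla^2f$ at $\theta$, or the value of the Boolean function. An algorithm has *private probes* if it accesses the records only through at most $e^S$ adaptively chosen probes, and the sequence of probes is $(\epsilon,\delta)$-DP.

Definition 2 does not restrict the memory, computation or output of the algorithm. Secret subsampling, clipping, momentum and extrapolation can all be applied to the answers. Boolean probes also permit arbitrary finite-precision computations on a record.

With $\tau_0$ local epochs, the probes of RDP-PFL are its $2UT\tau_0$ inner and outer models. It satisfies Definition 2 whenever this number is at most $e^S$ and its noise makes these models jointly $(\epsilon,\delta)$-DP.

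## III. PFL With Hidden or Private Inner Updates

### A. The Algorithm

For a sensitivity $\Delta$ and a budget share $u\in(0,1]$, define a noise law $\mathsf N(\Delta,u)$ on $\mathbb R^S$. If $K<S$, it is the centered Gaussian law with variance $4K\Delta^2/(u\epsilon^2)$ per coordinate. If $K=S$, its density is proportional to $\exp(-u\epsilon\|\xi\|/\Delta)$, as in [9]. The moments of the chi-squared and Gamma distributions give, in both cases,

$$\mathbb E\|\xi\|^2\le(\mathbb E\|\xi\|^4)^{1/2}\le5\nu\,(n\Delta/u)^2 . \tag{2}$$

Let $\zeta=1-1/(4\kappa)$. Round $t$ receives the share $u_t=(1-\zeta^{1/4})\zeta^{(T-1-t)/4}$, a geometric schedule of the kind studied in [10]. We write $\mathrm{clip}_C$ for projection onto the ball of radius $C$.

**Algorithm 1.** Set $w^0=0$. For $t=0,\dots,T-1$, do the following.

1. Client $i$ computes $g_i=\nabla F_i(w^t)$, $J_i=I-\eta\nabla^2F_i(w^t)$ and $\theta_i=w^t-\eta g_i$. It draws $\xi_i\sim\mathsf N(2C/n,u_t/2)$.
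2. It performs the inner update in one of three modes, fixed in advance.
   - *Hidden:* $v_i=\nabla F_i(\theta_i)$ and $C_i=C$.
   - *Plain:* $\tilde\theta_i=w^t-\eta(g_i+\xi_i)$, $v_i=\nabla F_i(\tilde\theta_i)$ and $C_i=B+L\|\tilde\theta_i\|$.
   - *Corrected:* $\tilde\theta_i=w^t-\eta\,\mathrm{clip}_C(g_i+\xi_i)$, $v_i=\nabla F_i(\tilde\theta_i)+\nabla^2F_i(\tilde\theta_i)(\theta_i-\tilde\theta_i)$ and $C_i=C$.
3. It uploads $M_i=J_iv_i+\xi_i'$, where $\xi_i'\sim\mathsf N(4C_i/n,u_t/2)$.
4. The server sets $w^{t+1}$ to the projection of $w^t-\frac1{2LU}\sum_iM_i$ onto $\mathcal W$.

The output is $w^T$.

The plain mode is the update of [1] with full batches and one local epoch, and with sensitivity bounds in place of clipping. The hidden mode applies the idea of [6] to PFL.

### B. Privacy Analysis

*Theorem 1:* Under Assumptions 1–3, Algorithm 1 is a private federated algorithm in each mode. In the plain and corrected modes it also has private probes, provided that $(U+1)T\le e^S$.

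*Proof:* The proof is in Appendix B. ∎

## IV. Convergence Analysis and Lower Bounds

### A. Challenges in Proving a Floor

*1) Removable Bias:* Adding $\mathcal N(0,s^2I)$ noise to $\theta$ shifts the mean gradient of $\theta_1\|\theta\|^2$ by $(S+2)s^2e_1$. This bias does not average out across clients, but an algorithm could subtract it. We therefore place the relevant information in small regions that the algorithm cannot identify.

Fix a smooth function $\chi$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1,\infty)$, and let $\psi(u)=u_1\chi(\|u\|^2)$. Its first three derivatives have operator norms at most an absolute constant $A\ge1$, in every dimension. A *bump field* of width $h$ is a finite, possibly empty, sum

$$\Psi(\theta)=\frac{\rho h^3}{A}\sum_js_j\,\psi\!\left(\frac{\theta-c_j}h\right),\qquad s_j\in\{\pm1\},$$

whose centers $c_j$ are more than $2h$ from each other and from the origin. For $b\in\{\pm1\}$, call the data *$b$-planted* if the following conditions hold.

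- $F_i(w)=l\|w\|^2-\langle\bar x_i,w\rangle+\tau\Psi_i(w)$, where the $\Psi_i$ are bump fields, $\tau\in[1/2,1]$ and $\sum_i\bar x_i=0$.
- For $\lfloor U/2\rfloor$ clients, $\eta\bar x_i$ is within $h/4$ of a center of $\Psi_i$ with sign $b$.
- For the other clients, $\eta\bar x_i$ is at least $2h$ from every center of $\Psi_i$.

*Lemma 2:* Let Assumption 2 hold, with $\kappa\ge3$, $U\ge2$ and $0<h\le\eta B/4$.

(a) If $\|x\|\le B$ and $\Psi$ is a bump field, then $l\|w\|^2-\langle x,w\rangle+\Psi(w)$ satisfies Assumption 1.

(b) For $b=\pm1$, let $P_b$ be a law on datasets of such records that is $b$-planted with probability at least $7/8$. If the output laws of an algorithm under $P_{+1}$ and $P_{-1}$ are within total variation (TV) distance $1/2$, then $\mathcal E\ge c\rho^2h^4/l$ on some input.

*Proof:* The proof is in Appendix C. ∎

*2) Approximate Privacy:* To obtain the correct dependence on $\delta$, we replicate records as in [11]. Put

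$$k=\left\lfloor\frac K{16\epsilon}\right\rfloor,\quad m=\min\left\{\left\lfloor\sqrt{S/K}\right\rfloor,\left\lfloor\frac n{2k}\right\rfloor\right\},\quad p=\frac{mk}n,\quad\delta'=ne^{-7K/8}.$$

Assumption 3 gives $k,m\ge1$ and $UnS\ge512$. Using $\lfloor x\rfloor\ge x/2$ for $x\ge1$, we obtain

$$m^2K\le S,\qquad\frac{\min\{1,\sqrt\nu\}}{64}\le p\le\frac12,\qquad e^{-S}\le e^{-K}\le\delta',\qquad US\delta'\le(UnS)^{-3/4}\le\frac1{100}. \tag{3}$$

By group privacy, an $(\epsilon,\delta)$-DP mechanism is $(K/8,\delta')$-DP for the replacement of up to $2k$ records.

Let $X_j=\mu+Z_j$ for $j\le m$, where the $Z_j$ are independent standard Gaussian vectors in $\mathbb R^S$. Let $\Pi$ be the output of a mechanism on $X=(X_1,\dots,X_m)$ that is $(K/8,\delta')$-DP for the replacement of one $X_j$. The next lemma is a form of the usual fingerprinting estimate [12], [13].

*Lemma 3:* Under Assumption 3, for every fixed $\mu$, every $j$, and every unit vector $v_\Pi$ determined by $\Pi$,

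$$\mathbb E\big(\langle v_\Pi,Z_j\rangle-2\sqrt K\big)_+\le5\sqrt S\,\delta',\qquad\mathbb E\langle v_\Pi,Z_j\rangle_+^2\le3K/8 .$$

*Proof:* The proof is in Appendix D. ∎

*3) Many Clients:* Identifying the relevant bump of a single client would reveal $b$. A mean squared error bound for each client is therefore not enough, and we need a failure probability well below $1/U$. We use approximate max-information [14]. The bound in [15] requires a product prior, so we prove a version for our correlated prior.

*Lemma 4:* Under Assumption 3, let $\mu$ be standard Gaussian and independent of the $Z_j$, and let $\Pi$ have finite range. Let $X'$ be a copy of $X$ that is independent of $\Pi$. Every measurable $\phi$ with values in $[0,1]$ satisfies

$$\mathbb E\,\phi(X,\Pi)\le e^{257S}\,\mathbb E\,\phi(X',\Pi)+S\delta' .$$

*Proof:* The proof is in Appendix E. ∎

### B. Achievable Rates

*Theorem 2:* Under Assumptions 1–3, the hidden mode of Algorithm 1 satisfies

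$$\mathcal E\lesssim\frac{B^2}l\left(\zeta^{2T}+\frac\nu U\right).$$

The corrected mode, and also the plain mode if $\nu\le1$, satisfies

$$\mathcal E\lesssim\frac{B^2}l\Big(\zeta^{2T}+\underbrace{\nu/U}_{\text{averaged noise}}+\underbrace{\lambda^2\min\{1,\nu\}^2}_{\text{private inner update}}\Big).$$

*Proof:* The proof is in Appendix F. ∎

*Remark 1:* These bounds decrease with $T$ at a fixed total budget. With this schedule, the guarantee has no finite optimal number of rounds, in contrast to the bounds in [1].

### C. Matching Lower Bounds

Our main result is that the last term in Theorem 2 cannot be avoided.

*Theorem 3:* Under Assumptions 1–3, every algorithm with private probes, federated or not, has an input on which

$$\mathcal E\ge c\,\frac{B^2}l\,\lambda^2\min\{1,\nu\}^2 .$$

*Proof:* The proof is in Appendix G. ∎

The averaged noise term is the ordinary cost of an untrusted server, and bounds of this type are known [8], [16]. We include a version for arbitrary interaction that loses no logarithmic factor.

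*Theorem 4:* Under Assumptions 1–3, every private federated algorithm has an input on which $\mathcal E\ge c(B^2/l)\min\{1,\nu/U\}$.

*Proof:* The proof is in Appendix H. ∎

*Corollary 1:* Under Assumptions 1–3, the minimax value of $\mathcal E$ over private federated algorithms is

$$\asymp\frac{B^2}l\min\Big\{1,\frac\nu U\Big\}.$$

Over private federated algorithms with private probes, it is

$$\asymp\frac{B^2}l\left(\min\Big\{1,\frac\nu U\Big\}+\lambda^2\min\{1,\nu\}^2\right).$$

*Proof:* Take $T=Un$. Then $(U+1)T\le(UnS)^2\le e^S$ and $\zeta^{2T}\le8\kappa^2/T^2\lesssim\nu/U$. Also, (1) gives $\mathcal E\le36\kappa B^2/l$ for every algorithm. Now apply Theorems 1–4. ∎

*Remark 2:* For $\nu\le1$, the ratio of the two rates is $1+\lambda^2\nu U$. With private probes, clients beyond about $1/(\lambda^2\nu)$ no longer improve the rate. The plain update is then optimal within its class, but the class loses a factor linear in $U$.

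*Remark 3:* The corollary also quantifies the effect of model size. Consider a target $\mathcal E\le\alpha B^2/l$ with $\alpha<c\lambda^2$. Private probes require $SK\lesssim n^2\epsilon^2\sqrt\alpha/\lambda$ for every $U$ allowed by Assumption 3. A hidden inner update permits $SK$ of order $Un^2\epsilon^2\alpha$.

*Remark 4:* Lemma 1 gives $\|\nabla G(w)\|^2\ge l(G(w)-G(w^\star))$ on $\mathcal W$. The lower bounds, multiplied by $l$, therefore also apply to the expected squared gradient norm.

### D. A Public Loss Function

The records used for Theorem 3 are complicated functions. We next consider a known loss whose records are vectors, and we remove the limit on probes. The restriction is now on the form of the messages, as in the noisy aggregation model of [17].

*Definition 3:* A federated algorithm is a *Gaussian-sum algorithm* if every message of client $i$ has the form

$$\sum_{j=1}^n\phi_j(z_{ij})+\mathcal N(0,I),$$

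with fresh noise and with vector-valued maps $\phi_j$ determined by earlier messages. Along every message sequence and for every position $(i,j)$, the squared diameters of the ranges of the maps applied to that position must sum to at most $2\epsilon^2/K$.

If this sum is bounded by $2\varrho$, RDP composition and the conversion in [4] certify the privacy level $\varrho+2\sqrt{\varrho\log(1/\delta)}$. Definition 3 therefore covers every budget that this accounting accepts at level $\epsilon$. It does not cover amplification by subsampling.

*Theorem 5:* Under Assumptions 2 and 3, with $\kappa\ge3$, there is a fixed smooth function $\Psi$ such that the losses

$$f(w,x)=l\|w\|^2-\langle x,w\rangle+\Psi(w),\qquad\|x\|\le B,$$

satisfy Assumption 1, and every Gaussian-sum algorithm for this family has an input on which $\mathcal E\ge c(B^2/l)\lambda^2\min\{1,\nu\}^2$.

*Proof:* The proof is in Appendix I. ∎

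*Remark 5:* Let $K<S$ and $\nu\le1$. The Hessian of this family is public, so the plain mode, with $g_i+\xi_i$ also sent, is a Gaussian-sum algorithm. Its floor thus matches Theorem 5. The hidden mode avoids the floor by adding the same kind of noise to a nonlinear statistic of the dataset.

## V. Related Works

### A. Federated Meta-Learning

The works in [3] and [18] analyze federated meta-learning without privacy, and Lemma 1 is a standard calculation of the kind found there and in [1]. The work in [19] studies the bias caused by inner sampling and proves lower bounds for biased oracles. The work in [7] reduces this bias by extrapolation under higher smoothness. In Theorem 3 the oracle is exact, and the obstruction comes from privacy. Private meta-learning was studied earlier in [20].

### B. Limits of Private Optimization

The closest comparison is between the bilevel algorithms of [5] and [6]. The work in [6] identifies the bias of private inner solutions and avoids it. Its lower bounds apply to all private algorithms, so they do not show that this bias is inherent to the other design.

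The work in [21] proves running-time lower bounds when the *answers* of a gradient oracle are private. We make the *queries* private and obtain an error floor that persists for exponentially many of them. Privacy of access patterns was introduced in a different setting in [22]. The work in [17] gives lower bounds for private selection from noisy aggregates.

Besides the tools credited in Section IV-A, Appendix G uses the information argument for the index problem in communication complexity (see [23]). Appendix I uses the Hadamard extractor of [24], following the connection between extractors and two-party privacy found in [25].

## VI. Conclusion

Under Assumptions 1–3, we have determined the minimax rates of one-step PFL with and without private probes. The inner noise term of [1] can be improved to order $(B^2/l)\lambda^2\min\{1,\nu\}^2$, and no further within that design. Keeping the inner update hidden removes it. These are worst-case statements about the empirical objective. The absolute constants in the floors are very small and have not been optimized, so the results describe scaling and do not predict the accuracy of a particular network.

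## Appendix A: Proof of Lemma 1

On $\mathcal W$, every record has gradient norm at most $B+3\kappa B\le C$. Within distance $\eta C$ of $\mathcal W$, the bound is $5C/4$. Put $\theta=w-\eta\nabla F_i(w)$ and $J=I-\eta\nabla^2F_i(w)$. Then $\frac34I\preceq J\preceq I$ and $\nabla G_i(w)=J\nabla F_i(\theta)$.

This gradient is Lipschitz on $\mathcal W$. Almost everywhere, its Jacobian is symmetric and equals $J\nabla^2F_i(\theta)J$ plus a matrix of norm at most $5\eta\rho C/4\le l/16$. Its eigenvalues therefore lie in $[l/2,2L]$.

Since $\|\nabla G(0)\|\le5B/4$, every boundary point of $\mathcal W$ satisfies $\langle\nabla G(w),w\rangle\ge(3B/2-5B/4)\|w\|>0$. Thus $w^\star$ is interior, and (1) follows. □

## Appendix B: Proof of Theorem 1

Regard $M_i$ as released, and in the plain and corrected modes regard $g_i+\xi_i$ as released just before it. The probes $w^t$ and $\tilde\theta_i$ of these two modes are functions of the releases.

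Fix the earlier releases and replace one record of client $i$. Then $g_i$ changes by at most $2C/n$, $\theta_i$ by at most $2\eta C/n$, and $J_i$ by at most $1/(4n)$. The Hessian of $F_i$ at any fixed point changes by at most $L/n$. The gradient bounds of Appendix A give the following.

- In the hidden mode, $\|v_i\|\le5C/4$, and $v_i$ changes by at most $(5C/2+2\eta LC)/n\le3C/n$.
- In the plain mode, $\|v_i\|\le C_i$, and $v_i$ changes by at most $2C_i/n$.
- In the corrected mode, $\|\theta_i-\tilde\theta_i\|\le2\eta C$. Hence $\|v_i\|\le7C/4$, and $v_i$ changes by at most $(5C/2+2\eta LC+2\eta LC)/n\le7C/(2n)$.

In each case, $J_iv_i$ has sensitivity at most $4C_i/n$. The conditional laws of the other clients' releases do not change, and the shares spent by client $i$ sum to at most one.

If $K=S$, a release with share $u$ is $(u\epsilon,0)$-DP, and basic composition applies. If $K<S$, it is $(\alpha,\alpha u\epsilon^2/(8K))$-RDP for every $\alpha>1$. RDP parameters add under composition, and $(\alpha,r)$-RDP implies $(r+\log(1/\delta)/(\alpha-1),\delta)$-DP [4]. Taking $\alpha=1+2K/\epsilon$ gives the privacy level $\epsilon^2/(8K)+3\epsilon/4\le\epsilon$. □

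## Appendix C: Proof of Lemma 2

(a) The bumps have disjoint supports that avoid the origin. Hence $\nabla\Psi(0)=0$, $\|\nabla^3\Psi\|\le\rho$ and $\|\nabla^2\Psi\|\le\rho h\le l/4$. The Hessian of the loss lies between $lI$ and $3lI\preceq LI$.

(b) Consider $b$-planted data and put $a=1-2\eta l\in[5/6,1]$. Let $\|w\|\le h/4$. All bump fields vanish near $w$, so client $i$ has the adapted model $aw+\eta\bar x_i$. At this point, $\nabla\Psi_i$ equals $b\rho h^2e_1/A$ for the $\lfloor U/2\rfloor$ designated clients and vanishes for the others. Since $\sum_i\bar x_i=0$,

$$\nabla G(w)=a(2law+bge_1),\qquad g=\frac{\tau\lfloor U/2\rfloor\rho h^2}{AU}\in\Big[\frac{\rho h^2}{6A},\frac{\rho h^2}2\Big].$$

The point $-bge_1/(2la)$ has norm at most $h/4$ and lies in $\mathcal W$, so it equals $w^\star$. By (1), every $w\in\mathcal W$ with $bw_1\ge0$ has excess loss at least $g^2/(16l)$.

The TV assumption gives $P_{+1}(\hat w_1\ge0)+P_{-1}(\hat w_1\le0)\ge1/2$. For one value of $b$, the data are therefore $b$-planted and $b\hat w_1\ge0$ with probability at least $1/8$. Averaging over the data proves the claim. □

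## Appendix D: Proof of Lemma 3

The Chernoff bound gives

$$\Pr(\|Z_j\|^2>8S)\le(8e^{-7})^{S/2}\le e^{-2S}. \tag{4}$$

For $s\in\{1,2\}$ and $t\ge0$, put $\phi(z,\pi)=(\langle v_\pi,z\rangle_+^s-t)_+\le\|z\|^s$. Let $\Pi'$ be the output after $Z_j$ is resampled. It is independent of $Z_j$, so $N=\langle v_{\Pi'},Z_j\rangle$ is standard normal.

On the event $\|Z_j\|\le3\sqrt S$, apply DP conditionally on both inputs. On its complement, apply Cauchy–Schwarz and (4). This yields

$$\begin{aligned}\mathbb E\phi(Z_j,\Pi)&\le e^{K/8}\,\mathbb E(N_+^s-t)_++(3\sqrt S)^s\delta'+(\mathbb E\|Z_j\|^{2s})^{1/2}e^{-S}\\&\le e^{K/8}\,\mathbb E(N_+^s-t)_++(4\sqrt S)^s\delta'.\end{aligned}$$

For $s=1$ and $t=2\sqrt K$, the first term is at most $e^{K/8-2K}\le\delta'$. This proves the first claim.

For $s=2$ and $t=K/4$, we have $\mathbb E(N_+^2-t)_+\le\int_t^\infty\frac12e^{-x/2}dx=e^{-K/8}$. Hence $\mathbb E\langle v_\Pi,Z_j\rangle_+^2\le K/4+1+16S\delta'\le3K/8$. □

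## Appendix E: Proof of Lemma 4

Let $\Phi$ be the standard normal distribution function. By the Gaussian isoperimetric inequality [26], a set of standard Gaussian measure $\Phi(-s)$ has Gaussian perimeter at least $\Phi'(s)$. For $s>0$, this is at least $s\Phi(-s)$. Applying this to level sets and using the coarea formula, every Lipschitz function $u\ge0$ satisfies

$$\Pr(u(\mu)>0)\le\Phi(-s)\quad\Longrightarrow\quad\mathbb E\|\nabla u(\mu)\|\ge s\,\mathbb Eu(\mu). \tag{5}$$

*Step 1: Gradient of the likelihood.* Let $q_\pi(\mu)=\Pr(\Pi=\pi\mid\mu)$ and $\bar q_\pi=\Pr(\Pi=\pi)$, and discard outputs with $\bar q_\pi=0$. Each $q_\pi$ is positive, smooth and Lipschitz, with

$$\nabla q_\pi(\mu)=\sum_{j=1}^m\mathbb E[Z_j\mathbf 1\{\Pi=\pi\}\mid\mu].$$

Fix $\mu$, choose a unit vector $v_\pi$ in the direction of this gradient, and put $\Lambda=2m\sqrt K$. Lemma 3 gives

$$\sum_\pi(\|\nabla q_\pi\|-\Lambda q_\pi)_+\le\sum_j\mathbb E\big[(\langle v_\Pi,Z_j\rangle-2\sqrt K)_+\mid\mu\big]\le5m\sqrt S\,\delta'. \tag{6}$$

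*Step 2: Information about $\mu$.* Put $R=1/\Phi(-4\Lambda)$. For $s\ge8$ we have $e^{s^2/2}\le1/\Phi(-s)\le e^{s^2}$, so $e^{32K}\le R\le e^{64S}$. Define

$$\ell_\pi=q_\pi/\bar q_\pi,\qquad g_\pi=\min\{\ell_\pi,\ \ell_\pi^2/R^4\}.$$

Almost everywhere,

$$\|\nabla g_\pi\|\le2\frac{g_\pi}{\ell_\pi}\|\nabla\ell_\pi\|\le2\Lambda g_\pi+2(\|\nabla\ell_\pi\|-\Lambda\ell_\pi)_+ .$$

The event $g_\pi>R^{-2}$ implies $\ell_\pi>R$, which has probability at most $1/R$ because $\mathbb E\ell_\pi(\mu)=1$. Apply (5) to $u=(g_\pi-R^{-2})_+$ with $s=4\Lambda$ and rearrange:

$$\mathbb Eg_\pi\le2R^{-2}+\Lambda^{-1}\,\mathbb E(\|\nabla\ell_\pi\|-\Lambda\ell_\pi)_+ .$$

Multiply by $\bar q_\pi$, sum over $\pi$, and use (6). Since $g_\pi=\ell_\pi$ wherever $\ell_\pi\ge R^4$,

$$\Pr(\ell_\Pi(\mu)\ge R^4)\le\sum_\pi\bar q_\pi\,\mathbb Eg_\pi\le2R^{-2}+\sqrt S\,\delta'\le2\sqrt S\,\delta'. \tag{7}$$

*Step 3: Information about the $Z_j$.* Let $q^{(j)}$ be the law of $\Pi$ given $\mu,Z_1,\dots,Z_j$. Resampling $Z_j$ shows that $q^{(j)}(E)\le e^{K/8}q^{(j-1)}(E)+\delta'$ for every set $E$. For $E=\{\pi:q_\pi^{(j)}>2e^{K/8}q_\pi^{(j-1)}\}$, this gives $q^{(j)}(E)\le2\delta'$.

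Combine these $m$ events with (7). Except with probability $(2m+2\sqrt S)\delta'\le S\delta'$, the realized pair $(X,\pi)$ satisfies

$$\Pr(\Pi=\pi\mid X)\le(2e^{K/8})^mR^4\,\bar q_\pi\le e^{257S}\bar q_\pi .$$

Integrating $\phi$ over this event and its complement proves the lemma. □

## Appendix F: Proof of Theorem 2

Write $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$. Given the past, we decompose $M_i-\nabla G_i(w^t)=a_i+b_i$, where the $a_i$ are independent and centered.

- In the hidden mode, $a_i=\xi_i'$ and $b_i=0$.
- In the corrected mode, $a_i=\xi_i'$. Taylor's theorem and the nonexpansiveness of clipping give $\|b_i\|\le\frac12\rho\eta^2\min\{4C^2,\|\xi_i\|^2\}$.
- In the plain mode, $a_i=\xi_i'-\eta J_i\nabla^2F_i(\theta_i)\xi_i$ and $\|b_i\|\le\frac12\rho\eta^2\|\xi_i\|^2$. Here $C_i\le(5C+\|\xi_i\|)/4$, so $\mathbb EC_i^2\lesssim B^2/u_t^2$ when $\nu\le1$.

By (2), the error $E_t=U^{-1}\sum_iM_i-\nabla G(w^t)$ satisfies

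$$\|E_t\|_{L^2}\lesssim u_t^{-2}B\big(\sqrt{\nu/U}+\lambda\min\{1,\nu\}\big),$$

and the second term is absent in the hidden mode. By Lemma 1, the map $w\mapsto w-\nabla G(w)/(2L)$ is $\zeta$-Lipschitz on $\mathcal W$ and fixes $w^\star$. Projection is nonexpansive, so

$$\|w^T-w^\star\|_{L^2}\le\frac{3B}l\zeta^T+\frac1{2L}\sum_{t<T}\zeta^{T-1-t}\|E_t\|_{L^2}.$$

Finally, $\sum_t\zeta^{T-1-t}u_t^{-2}\le(1-\zeta^{1/4})^{-2}(1-\zeta^{1/2})^{-1}\lesssim1$. Squaring and applying (1) finishes the proof. □

## Appendix G: Proof of Theorem 3

We hide the relevant bump of each designated client among many bumps with random signs. Put

$$\gamma=e^{-530},\qquad M=\lceil e^{518S}\rceil,\qquad r=\tfrac14\eta pB\sqrt{1+1/m},\qquad h=\gamma r\le\eta B/4 .$$

Fix a $(\gamma/4)$-net $\mathcal V$ of the ball of radius $3$ with $|\mathcal V|\le(1+24/\gamma)^S$. Let $[y]$ be the net point nearest to $y$, with ties broken by a fixed rule. Define

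$$x(X_j)=\frac B{4\sqrt S}\,X_j\,\mathbf 1\{\|X_j\|\le4\sqrt S\}. \tag{8}$$

*Step 1: The data.* Group the clients into $\lfloor U/2\rfloor$ pairs. A leftover client holds only the record $l\|w\|^2$. Under $P_b$, the pairs are generated independently as follows.

Draw $X$ as in Lemma 4, let $\bar X$ be the mean of its $m$ vectors, and put $y=\bar X/\sqrt{S(1+1/m)}$. Thus $y\sim\mathcal N(0,I/S)$. Form a list $(y_j,s_j)_{j\le M}$ whose first entry is $(y,b)$. The other entries are independent, with $y_j\sim\mathcal N(0,I/S)$ and independent uniform signs.

Keep entry $j$ if $\|y_j\|\le3$ and $y_j$ is more than $3\gamma$ from the origin and from all other listed points. Let $\Psi$ be the bump field with centers $r[y_j]$ and signs $s_j$ over the kept entries. It is a symmetric function of the list.

For each $j\le m$, the first client of the pair holds $k$ copies of $l\|w\|^2-\langle x(X_j),w\rangle$. Its remaining records equal $l\|w\|^2+\Psi(w)$. The second client holds $k$ copies of each $l\|w\|^2+\langle x(X_j),w\rangle$, and its remaining records equal $l\|w\|^2$.

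A ball of radius $t$ has volume at most $(2\pi et^2/S)^{S/2}$, and hence $\mathcal N(0,I/S)$-measure at most $(t\sqrt e)^S$. By this bound and (4), the probability that some $X_j$ is truncated or that the first entry is discarded is at most

$$(m+1)e^{-2S}+M(3\gamma\sqrt e)^S\le(m+2)e^{-2S}\le S\delta'.$$

Otherwise, the first client has $\eta\bar x_i=ry$, which is within $h/4$ of a center with sign $b$. By (3), the data are $b$-planted, with $\tau=1-p$, with probability at least $0.99$.

*Step 2: Reduction to one pair.* Fix one pair, and give the other clients any fixed data. For this pair, let $P_0$ be the law in which the first list entry is also drawn independently, like the others. Under $P_0$, the field $\Psi$ is independent of $X$. We claim that the output laws under $P_b$ and $P_0$ are within TV distance $2S\delta'$.

Let $\mathcal R$ be the finite set of bump fields with centers in $r\mathcal V$, and let $\omega$ consist of $X$ and all the coins of the algorithm. Given $\omega$, the algorithm is a deterministic decision tree on $\Psi\in\mathcal R$. The answer to a point probe is determined by the center and sign of the bump that covers the point, if there is one. Each probe therefore has at most $N_0=2|\mathcal V|+1$ possible answers, and $2\log N_0\le1080S\le e^S$.

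The tree partitions $\mathcal R$ into at most $N_0^{e^S}$ cells. Let $\Pi\subseteq\mathcal R$ be the cell that contains $\Psi$. The output is a function of $(\omega,\Pi)$.

The cell $\Pi$ consists exactly of the fields that give the same answers as $\Psi$ to the probes made. It is thus also a function of $\Psi$ and the probe sequence. Replacing one $X_j$ replaces at most $2k$ records. Under $P_0$, the mechanism $X\mapsto\Pi$ is therefore $(K/8,\delta')$-DP, and its range is finite.

*Step 3: The cell reveals little about the first entry.* For $\pi\subseteq\mathcal R$ with $\sigma(\pi)=P_0(\Psi\in\pi)>0$, define

$$d_\pi(y',s)=\frac{P_0\big(\Psi\in\pi\mid(y_1,s_1)=(y',s)\big)}{\sigma(\pi)} .$$

Given $\omega$, such a cell of the partition has probability $\sigma(\pi)$ under $P_0$ and probability $\sigma(\pi)d_\pi(y,b)$ under $P_b$. The TV distance between the two laws of $(\omega,\Pi)$ therefore equals

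$$\mathbb E_0\big(1-d_\Pi(y,b)\big)_+ . \tag{9}$$

Conditioning the independent list on $\Psi\in\pi$ gives an exchangeable law whose relative entropy from the prior is $\log(1/\sigma(\pi))$. Relative entropy from a product law is at least the sum of the marginal relative entropies. The first entry, whose conditional density with respect to its prior is $d_\pi$, thus has relative entropy at most $M^{-1}\log(1/\sigma(\pi))$.

Apply Pinsker's inequality, and lose a factor of two by fixing the sign. For $y'\sim\mathcal N(0,I/S)$,

$$\mathbb E_{y'}\big(1-d_\pi(y',b)\big)_+\le\sqrt{2\log(1/\sigma(\pi))/M}.$$

Given $\omega$, the mean of $\log(1/\sigma(\Pi))$ under $P_0$ is the entropy of the partition, which is at most $e^S\log N_0$. For $y'$ independent of $\Pi$, Jensen's inequality gives

$$\mathbb E_0\big(1-d_\Pi(y',b)\big)_+\le e^S/\sqrt M\le e^{-258S}.$$

Since $y$ is a function of $X$, Lemma 4 bounds (9) by $e^{-S}+S\delta'\le2S\delta'$. This proves the claim.

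*Step 4: All pairs.* Change the planted sign from $+1$ to $-1$ one pair at a time, passing through $P_0$ for that pair and averaging over the other data. The output laws under $P_{+1}$ and $P_{-1}$ are then within TV distance $2US\delta'\le1/50$. Lemma 2 and (3) give

$$\mathcal E\ge\frac{c\rho^2h^4}l\ge\frac{c\,\rho^2\eta^4B^4}l\min\{1,\nu\}^2$$

on some input, which is the stated bound. □

## Appendix H: Proof of Theorem 4

Form $\lfloor U/U_0\rfloor$ blocks of $U_0=\min\{U,\lfloor S/(m^2K)\rfloor\}$ clients. Each block draws its own standard Gaussian $\mu$. Client $i$ of the block draws $X_{ij}=\mu+Z_{ij}$ for $j\le m$ and holds $k$ copies of each record $l\|w\|^2-\langle x(X_{ij}),w\rangle$, with $x$ as in (8). All remaining records equal $l\|w\|^2$.

Here $\nabla G_i(w)=(1-2\eta l)^2(2lw-\bar x_i)$, where $\bar x_i=(k/n)\sum_jx(X_{ij})$. Hence

$$w^\star=\frac{U_0pB}{8lU\sqrt S}\sum_{\text{blocks}}Y, \tag{10}$$

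where $Y$ is the block average of the vectors $X_{ij}\mathbf 1\{\|X_{ij}\|\le4\sqrt S\}$.

Let $\Pi$ be the message sequence. Its likelihood is a product of factors that each depend on one client's data. The blocks are therefore independent given $\Pi$, and the clients of a block are independent given $(\Pi,\mu)$.

Fix a block. Put $N=U_0m$, $V_i=\sum_jZ_{ij}$ and $V=\sum_iV_i$. By conditional independence, the vectors $\mathbb E[V_i\mid\Pi,\mu]$ are orthogonal in $L^2$. Apply Lemma 3 given $\mu$, with $v_\Pi$ in the direction of $\mathbb E[Z_{ij}\mid\Pi,\mu]$. Jensen's inequality gives $\mathbb E\|\mathbb E[Z_{ij}\mid\Pi,\mu]\|^2\le3K/8$, so

$$\mathbb E\|\mathbb E[V\mid\Pi]\|^2\le\sum_i\mathbb E\|\mathbb E[V_i\mid\Pi,\mu]\|^2\le\tfrac38U_0m^2K\le\tfrac38S .$$

Let $\bar X$ be the untruncated block average. Given the vectors of the block, $\mu$ has mean $N\bar X/(N+1)$ and is independent of $\Pi$. Since $V=N(\bar X-\mu)$, we obtain $\mathbb E[\bar X\mid\Pi]=(1+1/N)\,\mathbb E[V\mid\Pi]$. Thus

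$$\mathbb E\|\bar X-\mathbb E[\bar X\mid\Pi]\|^2\ge(1+1/N)S-\tfrac38(1+1/N)^2S\ge S/4 .$$

By (4) and Cauchy–Schwarz, $\|\bar X-Y\|_{L^2}\le2\sqrt S\,e^{-S/2}\le\sqrt S/4$. Hence $\mathbb E\|Y-\mathbb E[Y\mid\Pi]\|^2\ge S/16$. Conditional variances add over the blocks, so (10) gives

$$\mathbb E\|\hat w-w^\star\|^2\ge\frac{U_0p^2B^2}{2048\,l^2U}.$$

If $U_0=U$, then $p^2\ge c\min\{1,\nu\}$ by (3). Otherwise, $U_0p^2\ge Sk^2/(2Kn^2)\ge c\nu$. In both cases, (1) yields the theorem. □

## Appendix I: Proof of Theorem 5

In this appendix, put

$$k=\min\{\lfloor n\sqrt\nu\rfloor,\lfloor n/4\rfloor\},\qquad r=\eta Bk/n,\qquad h=\gamma r,\qquad N=4^{14S},$$

with $\gamma$ as in Appendix G. Then $k^2\epsilon^2/K\le S$ and $k/n\ge\min\{1,\sqrt\nu\}/8$.

*Step 1: The loss and the data.* A volume argument gives a set $\mathcal Y\subset\mathbb R^{\lfloor S/2\rfloor}$ of $N$ points, more than $3\gamma$ apart, in the ball of radius $1/8$ about $\frac38e_1$. We regard pairs $(y,y')$ as vectors in $\mathbb R^S$, padding with a zero if necessary.

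Negating two rows of the $4\times4$ matrix $\mathbf 1\mathbf 1^\top-2I$ gives a Hadamard matrix whose entries sum to zero. Let $H$ be its tensor power of size $N$, indexed by $\mathcal Y$. Then $H$ has entries $\pm1$, entry sum zero and operator norm $\sqrt N$. Let $\Psi$ be the bump field with centers $r(y,y')$ and signs $H_{yy'}$.

Group the clients into pairs. Under $P_b$, each pair independently draws $(y,y')$ uniformly subject to $H_{yy'}=b$. Its first client holds $k$ records $B(y,0)$ and $k$ records $B(0,y')$ in fixed positions, and its second client holds their negatives. All other records are zero.

The first client has $\eta\bar x_i=r(y,y')$. For a second or leftover client, the first coordinate of $\eta\bar x_i$ is nonpositive, while every center has first coordinate at least $r/4$. The data are thus always $b$-planted, with $\tau=1$.

*Step 2: Splitting the noise.* Fix one pair and the data of all other clients. Let $P_0$ make $y$ and $y'$ independent and uniform, so that $dP_b/dP_0=1+bH_{yy'}$.

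Split each message of this pair into two parts. One sums over the positions that hold $\pm B(y,0)$, and the other sums over the remaining positions. Give each part independent $\mathcal N(0,I/2)$ noise. The resulting transcript $\Pi$ determines the original one by addition.

Each part depends on only one of $y$ and $y'$. Under $P_0$, their posterior given $\Pi$ is therefore a product of two probability vectors $\mathbf q$ and $\mathbf q'$. The TV distance between the laws of $\Pi$ under $P_b$ and $P_0$ is

$$\tfrac12\,\mathbb E_0|\mathbf q^\top H\mathbf q'|\le\tfrac12\sqrt N\,\big(\mathbb E_0\|\mathbf q\|^2\;\mathbb E_0\|\mathbf q'\|^2\big)^{1/2}. \tag{11}$$

*Step 3: The posteriors are spread out.* Let $Q$ and $\tilde Q$ be the laws of $\Pi$ for two values of $y$ and a common $y'$. Along any transcript, let $\Delta_t$ be the differences between their conditional message means. Cauchy–Schwarz and Definition 3, applied to the $k$ positions of each of the two clients, give

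$$\sum_t\|\Delta_t\|^2\le4k^2\epsilon^2/K\le4S.$$

Under $\tilde Q$, the squared likelihood ratio of the messages so far, multiplied by $\exp(-2\sum_t\|\Delta_t\|^2)$ over those messages, is a martingale with mean one. Hence $\int(dQ/d\tilde Q)^2\,d\tilde Q\le e^{8S}$.

This integral is jointly convex in the two laws. The same bound thus holds for the law of $\Pi$ given $y$ relative to its marginal law under $P_0$. Bayes' rule gives $\mathbb E_0\|\mathbf q\|^2\le e^{8S}/N$, and the same argument applies to $\mathbf q'$.

Consequently, (11) is at most $e^{8S}2^{-14S}\le e^{-S}$. Changing one pair at a time shows that the output laws under $P_{+1}$ and $P_{-1}$ are within TV distance $Ue^{-S}\le1/2$. Lemma 2 now gives the theorem. □
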